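# NEARLY SHARP BOUNDS ON THE NUMBER OF STEPS OF THE GOLDFARB–IDNANI METHOD WITH A RANDOMLY PERTURBED RIGHT-HAND SIDE

Claude

*Autonomous unpublished manuscript*

The dual method of Goldfarb and Idnani with the most violated constraint rule is analyzed, in exact arithmetic, on strictly convex quadratic programs whose right-hand sides carry independent exponential noise of scale $\sigma$. The objective function and the constraint matrix are arbitrary and are not perturbed. Let $\Omega$ be the largest optimal multiplier, expressed in the units of the slacks and divided by $\sigma$. The feasible problems with $\Omega\le\Omega_0$ are shown to contribute $O(1+\Omega_0\,n\log 2n)$ to the expected number of steps, where $n$ is the number of variables, whatever the number $m$ of constraints. A family of examples shows that this is sharp up to logarithmic factors, in $n$ and $\Omega_0$ simultaneously. The same problems contribute $O((1+\Omega_0)^{3/2}\log 2m)$ to the expected ratio of the number of steps to the size of the optimal active set, whatever the number of variables. The upper bounds also hold for Gaussian noise, with $\sigma$ divided by $\sqrt{2\ln 2m}$.

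*Key words:* Strictly Convex Quadratic Programming, Dual Active Set Methods, Smoothed Analysis, Near Degeneracy.

## 1. Introduction

The subject of this paper is the number of steps needed to solve the quadratic programming problem (QPP)

$$\text{minimize}\quad f(x)=a^{\mathrm T}x+\tfrac12x^{\mathrm T}Gx, \tag{1.1a}$$

$$\text{subject to}\quad s_i(x)\equiv n_i^{\mathrm T}x-b_i\ge0,\qquad i=1,\dots,m, \tag{1.1b}$$

by the dual method of Goldfarb and Idnani [13]. Here $x$ is an $n$-vector, $G$ is symmetric positive definite, and the normals $n_i$ are nonzero. The method starts at the unconstrained minimum. Each step adds the most violated constraint to the active set and drops any constraints whose multipliers would otherwise become negative.

Goldfarb and Idnani proved that the method is finite. They traced its speed in their tests partly to the observation that it seldom adds a constraint which is inactive at the solution. They also found it slowest when the solution is a vertex and the optimal multipliers are large. Our aim is to give these observations a quantitative basis.

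Worst-case analysis cannot do this. De Loera, Haddock and Rademacher [9] and Disser and Mosis [10] have given exponential examples for the closely related methods of Wolfe [22] and Lawson and Hanson [18]. The upper bounds of Chakrabarty, Jain and Kothari [6], Lacoste-Julien and Jaggi [17] and Fujishige, Kitahara and Végh [12] for those methods either concern approximate solutions or involve condition measures of the whole constraint system. The procedures of Cimini and Bemporad [7] and Arnström and Axehill [1] compute exact counts for one parametric family at a time.

We use smoothed analysis, introduced by Spielman and Teng [20], but perturb only the right-hand side. Thus $G$, $a$ and the $n_i$ are fixed and arbitrary, and any sparsity or near linear dependence in them is retained. We assume that $b_1,\dots,b_m$ are independent and have densities satisfying

$$\phi_i(y+t)\ge e^{-t/\sigma}\phi_i(y)\qquad\text{for all } y\in\mathbb R,\ t\ge0. \tag{1.2}$$

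This holds when $b_i=\bar b_i+\sigma\xi_i$, with $\bar b_i$ arbitrary and $\xi_i$ a standard exponential or Laplace variable.

Let $T$ be the number of steps, $u^*$ the vector of optimal multipliers and $q^*$ the size of the optimal active set. The number of basis changes, additions and drops together, is $2T-q^*$. Put

$$\nu=\max_i n_i^{\mathrm T}G^{-1}n_i,\qquad \Omega=\nu\|u^*\|_\infty/\sigma, \tag{1.3}$$

with $\Omega=\infty$ if the QPP is infeasible. The factor $\nu$ converts multipliers to the units of the slacks, so $\Omega$ is unchanged by a linear change of variables or a rescaling of $f$. Write $\mathrm E[\,\cdot\,;\mathcal E]$ for an expectation restricted to the event $\mathcal E$. We prove that, under (1.2) and for every $\Omega_0>0$,

$$\mathrm E[\,T;\ \Omega\le\Omega_0]\le 1+128\,\Omega_0\,n(1+\ln n), \tag{1.4}$$

$$\mathrm E[\,T/q^*;\ \Omega\le\Omega_0,\ q^*\ge1]\le c\,(1+\Omega_0)^{3/2}\ln 4m. \tag{1.5}$$

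Here and below $c$ denotes a positive absolute constant, not always the same one. The first bound is nearly linear in $n$ and does not involve $m$. The second does not involve $n$, and it compares the method with the fewest steps that any selection rule could take. Neither contains a condition number of an active set. We also give a family of problems, with $\Omega_0$ ranging from polylogarithmic to exponential in $n$, for which

$$\mathrm E[\,T;\ \Omega\le\Omega_0]\ge c\,\Omega_0\,n/(\ln\Omega_0)^4. \tag{1.6}$$

In this range the smoothed complexity of the method is therefore $n\Omega_0$, up to logarithmic factors.

Section 2 recalls the method and reduces the problem to counting the constraints violated at a nearly feasible iterate. That count is made in Section 3. Sections 4, 5 and 6 prove (1.4), (1.5) and (1.6). Section 7 compares the results with earlier analyses, and Section 8 discusses extensions and limitations. An appendix works through a small instance of the lower bound.

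## 2. Basic approach and preliminaries

Throughout, $A$ denotes a set of indices whose normals are linearly independent, and $N$ is the matrix of those normals. Let $x_A$ minimize $f$ subject to $s_i(x)=0$, $i\in A$. The gradient $g(x)=Gx+a$ then satisfies $g(x_A)=Nu$ for a unique $u$. As in [13], $(x_A,A)$ is an *S-pair* if $u\ge0$, and we identify the pair with $A$. Both $x_A$ and the property of being an S-pair depend on $b$ only through $b_A=(b_i)_{i\in A}$.

We use the following description of the method [13, Section 3]. It starts from the S-pair $(x^0,\emptyset)$, where $x^0=-G^{-1}a$. At an S-pair which is not optimal it selects a most violated constraint $p$, with ties going to the lowest index, and makes a finite sequence of moves. Each move uses the direction

$$z=Hn_p,\qquad H=G^{-1}-G^{-1}N(N^{\mathrm T}G^{-1}N)^{-1}N^{\mathrm T}G^{-1},$$

for the current active set. A move of length $t\ge0$ replaces $x$ by $x+tz$ and raises the multiplier $\tau$ of $p$, initially zero, to $\tau+t$. The other multipliers change linearly, so that $g(x)$ remains the corresponding nonnegative combination of $n_p$ and the active normals. By [13, (3.11) and (3.16)],

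$$s_p \text{ increases by } t\,z^{\mathrm T}n_p,\qquad f\text{ increases by } t\,z^{\mathrm T}n_p\,(\tau+\tfrac12t). \tag{2.1}$$

If $z=0$, only the multipliers change. A move ends either when an active multiplier reaches zero, in which case its constraint is dropped, or when $s_p$ reaches zero, in which case $p$ is added and a new S-pair is obtained. If neither can happen, the QPP is infeasible. We call the whole passage from one S-pair to the next a *step*.

**Definition 1.** For an S-pair $A$, let $k(A)$ be the number of constraints violated at $x_A$, and let $v(A)=\max\{0,\max_i(-s_i(x_A))\}$ be the largest violation. Let $\mathcal S(v)$ be the set of S-pairs with $v(A)\le v$. Let $\bar k(v)$ be the maximum of $k(A)$ over $\mathcal S(v)$, or zero if that set is empty.

When the QPP is feasible, $x^*$ denotes its solution and $\Delta(A)=f(x^*)-f(x_A)$. We write $u_{(1)}\ge u_{(2)}\ge\cdots$ for the components of $u^*$, followed by zeros, and put $U(k)=u_{(1)}+\dots+u_{(k)}$. Also $\|y\|_G^2=y^{\mathrm T}Gy$.

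**Lemma 1.** (a) *A step from the S-pair $A$ increases $f$ by at least $v(A)^2/2\nu$.*

(b) *If the QPP is feasible, every S-pair satisfies*

$$\tfrac12\|x_A-x^*\|_G^2\le\Delta(A)\le v(A)\,U(k(A)). \tag{2.2}$$

**Proof.** (a) Let $h(\tau)$ be the value of $z^{\mathrm T}n_p$ when the multiplier of $p$ equals $\tau$. Since $H$ and $G^{-1}-H$ are positive semidefinite, $0\le h\le\nu$. By (2.1), $S(\tau)=\int_0^\tau h$ rises from $0$ to $v(A)$ during the step, and $f$ increases by $\int\tau h(\tau)\,d\tau$. As $\tau\ge S(\tau)/\nu$, this is at least $\int S\,dS/\nu=v(A)^2/2\nu$.

(b) Expanding $f$ about $x_A$ gives

$$\Delta(A)=\sum_{i\in A}u_is_i(x^*)+\tfrac12\|x_A-x^*\|_G^2,$$

and the sum is nonnegative. Convexity at $x^*$ gives $\Delta(A)\le-\sum_iu_i^*s_i(x_A)$. Only the $k(A)$ violated constraints contribute positive terms, and each contributes at most $u_i^*v(A)$. ∎

**Lemma 2.** *If the QPP is feasible and $v>0$, at most $8\nu\,U(\bar k(v))/v$ steps start from S-pairs with $v/2<v(A)\le v$.*

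**Proof.** At the first such S-pair, $\Delta\le v\,U(\bar k(v))$. Each of these steps reduces $\Delta$ by at least $v^2/8\nu$. No step increases $\Delta$, and $\Delta$ is never negative. ∎

Our approach is to show that $\bar k(v)$ decreases in proportion to $v$. This cancels the denominator in Lemma 2, so every halving of the violation has the same bound. The estimate will hold for all S-pairs at once, and so the dependence of the path on $b$ causes no difficulty.

## 3. Nearly feasible S-pairs

Assumption (1.2) is in force from now on. Let $\Gamma_A$ be the set of right-hand sides for which $A$ is an optimal S-pair. Suppose that $b\in\Gamma_A\cap\Gamma_{A'}$ and $j\in A'\setminus A$. The solution is unique, so $b_j=n_j^{\mathrm T}x_A$. Since $x_A$ is an affine function of $b_A$, this confines $b$ to a hyperplane. Hence distinct sets $\Gamma_A$ meet in sets of measure zero. In particular, a feasible QPP almost surely has a unique optimal S-pair $A^*$, and no constraint outside $A^*$ is tight at $x^*$.

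**Lemma 3.** *For every $w\ge0$,*

$$\sum_A e^{-|A|w/\sigma}\,\mathrm P\{A\in\mathcal S(w)\}\le1. \tag{3.1}$$

**Proof.** Let $\mathbf 1$ be the vector of ones and $\mathbf 1_A$ the indicator vector of $A$. We have $A\in\mathcal S(w)$ if and only if $A$ is optimal after every constraint outside $A$ is relaxed by $w$, that is,

$$(b+w\mathbf 1_A)-w\mathbf 1\in\Gamma_A .$$

By (1.2), the density of $b+w\mathbf 1_A$ is everywhere at most $e^{|A|w/\sigma}$ times that of $b$. The term of (3.1) indexed by $A$ is therefore at most $\mathrm P\{b-w\mathbf 1\in\Gamma_A\}$. These probabilities sum to at most one. ∎

To count violated constraints we need a one-dimensional inequality. By (1.2), $e^{t/\sigma}\phi_j(y+t)$ is nondecreasing in $t$. Its average over $[0,\alpha]$ with weight $e^{-t/\sigma}$ is thus nondecreasing in $\alpha$. For $0<\alpha<\beta$ and every $y$, it follows that

$$\mathrm P\{b_j\le y\}+\lambda\,\mathrm P\{y<b_j\le y+\alpha\}\le\mathrm P\{b_j\le y+\beta\}\quad\text{if}\quad\lambda\le\frac{1-e^{-\beta/\sigma}}{1-e^{-\alpha/\sigma}}. \tag{3.2}$$

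**Lemma 4.** *For $0<v\le\sigma/4$, the random variable*

$$Z(v)=\sum_{A\in\mathcal S(v)}\exp\bigl(k(A)-4|A|v/\sigma\bigr) \tag{3.3}$$

*has expectation at most one.*

**Proof.** With $\alpha=v$ and $\beta=4v$, the quotient in (3.2) is at least $1+e^{-1/4}+e^{-1/2}+e^{-3/4}>e$. Fix $A$ and condition on a value of $b_A$ for which $A$ is an S-pair. The numbers $y_j=n_j^{\mathrm T}x_A$ are then fixed, and the $b_j$ with $j\notin A$ keep their independent distributions. Therefore

$$\begin{aligned}
\mathrm E[e^{k(A)};\,A\in\mathcal S(v)\mid b_A]
&=\prod_{j\notin A}\bigl(\mathrm P\{b_j\le y_j\}+e\,\mathrm P\{y_j<b_j\le y_j+v\}\bigr)\\
&\le\prod_{j\notin A}\mathrm P\{b_j\le y_j+4v\}\\
&=\mathrm P\{A\in\mathcal S(4v)\mid b_A\}.
\end{aligned}$$

For other values of $b_A$ both ends are zero. Now take expectations, multiply by $e^{-4|A|v/\sigma}$, sum over $A$, and apply Lemma 3 with $w=4v$. ∎

Since $|A|\le n$, Lemma 4 and Markov's inequality give

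$$\mathrm P\{\bar k(v)>4nv/\sigma+t\}\le e^{-t}\qquad(0<v\le\sigma/4,\ t\ge0). \tag{3.4}$$

There may be exponentially many S-pairs in $\mathcal S(v)$, but with high probability none of them violates many more than $4nv/\sigma$ constraints.

## 4. Number of steps: A bound in terms of the number of variables

We prove (1.4) in a slightly stronger form. Define

$$\Lambda=\frac\nu\sigma\sum_{i\ge1}\frac{u_{(i)}}{i},$$

with $\Lambda=\infty$ for an infeasible QPP. At most $n$ multipliers are nonzero, so $\Lambda\le\Omega(1+\ln n)$. The Cauchy–Schwarz inequality also gives $\Lambda\le1.3\,\nu\|u^*\|_2/\sigma$.

**Theorem 1.** *Let the $b_i$ be independent and satisfy* (1.2). *Then for every $\Lambda_0>0$,*

$$\mathrm E[\,T;\ \Lambda\le\Lambda_0]\le1+128\,n\Lambda_0. \tag{4.1}$$

*Moreover, for $0<\delta<\frac12$, with probability at least $1-2\delta$ the QPP is either infeasible or solved in*

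$$T\le 1/\delta+32\,n\Lambda\,\bigl(2+\ln(1+1/\delta)\bigr) \tag{4.2}$$

*steps.*

**Proof.** Put $v_j=2^j\sigma/4n$ for $j\ge0$, and let $X$ be the number of nonoptimal S-pairs in $\mathcal S(v_0)$. Each of them has $k(A)\ge1\ge4|A|v_0/\sigma$. Hence $X\le Z(v_0)$ and $\mathrm EX\le1$.

Let $Y$ be the maximum of $1$ and the numbers $2^{-j}\bar k(v_j)$ with $2\le2^j\le n$. By (3.4), for $t>0$,

$$\mathrm P\{Y>1+t\}\le\sum_{j\ge1}e^{-2^jt}\le\frac1{e^{2t}-1}. \tag{4.3}$$

Integrating the middle expression gives $\mathrm EY\le2$.

Suppose that the QPP is feasible. Then $U(\bar k(v_j))\le Y\,U(2^j)$ for every $j\ge1$. When $2^j\le n$, this holds because $U(k)$ is nondecreasing and $U(k)/k$ is nonincreasing. When $2^j>n$, it holds because $U(2^j)=\|u^*\|_1$.

No S-pair is visited twice, so at most $X$ steps start in $\mathcal S(v_0)$. Applying Lemma 2 at $v_1,v_2,\dots$ to the remaining steps gives

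$$T\le X+\frac{32\,n\nu}{\sigma}\,Y\sum_{j\ge1}2^{-j}U(2^j).$$

The coefficient of $u_{(i)}$ in the last sum is the sum of $2^{-j}$ over those $j\ge1$ with $2^j\ge i$, which is at most $2/i$. Consequently

$$T\le X+64\,n\Lambda Y .$$

This proves (4.1). For (4.2), use $\mathrm P\{X>1/\delta\}\le\delta$ together with (4.3) at $t=\frac12\ln(1+1/\delta)$. ∎

## 5. Number of steps: A bound in terms of the optimal active set

The dimension entered Theorem 1 only as a bound on the size of an active set. To replace it by $q^*$, we show that a nearly feasible S-pair with a small gap $\Delta$ cannot have many more than $q^*$ active constraints. Put $\ell=\ln4m$.

**Lemma 5.** *There is a random variable $W\ge0$ with $\mathrm EW\le3$ such that, almost surely, if the QPP is feasible then every $A\in\mathcal S(\sigma/4)$ satisfies*

$$|A|\le5q^*+10\ln W+192\,\ell\,\nu\Delta(A)/\sigma^2. \tag{5.1}$$

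**Proof.** We treat separately the constraints that pass near $x^*$ and those that do not.

*Near constraints.* Let $B=\{j\notin A^*: s_j(x^*)<\sigma\}$. Put $W_1=\exp(|B|/4-q^*)$, and put $W_1=0$ if the QPP is infeasible. Fix a set $A$ and condition on $b_A$ as in Lemma 4. For each $j\notin A$ apply (3.2) with $y=n_j^{\mathrm T}x_A-\sigma$, $\alpha=\sigma$ and $\beta=2\sigma$. The quotient is $1+e^{-1}>e^{1/4}$, so

$$\mathrm E[e^{|B|/4};\,A^*=A]\le\mathrm P\{A\in\mathcal S(\sigma)\}.$$

Lemma 3 now gives $\mathrm EW_1\le1$. For a feasible QPP, $|B|=4q^*+4\ln W_1$.

*A fixed displacement.* Put $\rho=\sigma/4$ and fix a vector $z$. Let $I(z)$ be the indicator of the event that the QPP is feasible and $s_i(x^*+z)\ge-2\rho$ for all $i$. Let $M(z)$ be the number of $j\notin A^*$ for which

$$n_j^{\mathrm T}z\le-3\rho\quad\text{and}\quad s_j(x^*+z)\le\rho.$$

We claim that

$$\mathrm E[I(z)e^{M(z)/6}]\le1. \tag{5.2}$$

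Again fix $A$ and condition on a value of $b_A$ for which $A$ is an S-pair. Restricted to the event $A^*=A$, the conditional expectation is bounded by a product over $j\notin A$. If $n_j^{\mathrm T}z>-3\rho$, the factor is at most $\mathrm P\{b_j\le n_j^{\mathrm T}x_A\}$. Otherwise put $y_j=n_j^{\mathrm T}(x_A+z)-\rho$. The factor is then at most

$$\mathrm P\{b_j\le y_j\}+e^{1/6}\,\mathrm P\{y_j<b_j\le y_j+3\rho\}\le\mathrm P\{b_j\le y_j+4\rho\}\le\mathrm P\{b_j\le n_j^{\mathrm T}x_A\}.$$

Here we used (3.2) and $(1-e^{-1})/(1-e^{-3/4})>1.19>e^{1/6}$. The product is thus at most $\mathrm P\{A^*=A\mid b_A\}$. Taking expectations and summing over $A$ proves (5.2).

*All displacements.* For $r\ge0$ let $\mathcal N_r$ be the set of vectors

$$(\rho/\nu)\,G^{-1}(\pm n_{j_1}\pm\dots\pm n_{j_r}),$$

with repetitions allowed. This set is not random and has at most $(2m)^r$ elements. By (5.2),

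$$W_2=\sum_{r\ge0}(4m)^{-r}\sum_{z\in\mathcal N_r}I(z)e^{M(z)/6}$$

has expectation at most $2$.

For every vector $y$ there are $r\le\nu\|y\|_G^2/\rho^2$ and $z\in\mathcal N_r$ with $|n_i^{\mathrm T}(y-z)|\le\rho$ for all $i$. To find them, start with $z=0$. While the inequality fails for some $i$, add $\pm(\rho/\nu)G^{-1}n_i$ to $z$, taking the sign of $n_i^{\mathrm T}(y-z)$. Each addition reduces $\|y-z\|_G^2$ by at least $2\rho^2/\nu-\rho^2/\nu=\rho^2/\nu$.

Now let $A\in\mathcal S(\rho)$ and apply this to $y=x_A-x^*$. By (2.2), $r\le32\nu\Delta(A)/\sigma^2$. The slacks at $x^*+z$ differ from those at $x_A$ by at most $\rho$, so $I(z)=1$. Hence $M(z)\le6r\ell+6\ln W_2$.

If $j\in A\setminus(A^*\cup B)$, then $s_j(x^*)\ge4\rho$ and $s_j(x^*+z)\le\rho$, so $j$ is counted by $M(z)$. Therefore $|A|\le q^*+|B|+M(z)$, which gives (5.1) with $W=W_1+W_2$. ∎

**Theorem 2.** *Let the $b_i$ be independent and satisfy* (1.2). *Then*

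$$\mathrm E\left[\frac{T}{q^*(1+\Omega)^{3/2}}\right]\le c\ln4m,$$

*where the quotient is read as zero if the QPP is infeasible or $q^*=0$.*

**Proof.** In this proof put $v_j=2^{-j}\sigma$ for all integers $j$, and let $J=\lceil\log_24m\rceil$. The random variable

$$R=e+W+\frac1J\sum_{j=2}^JZ(v_j)$$

satisfies $\ln R\ge1$ and $\mathrm ER<7$. Suppose that the QPP is feasible and $q^*\ge1$. Put $\omega=1+\Omega$ and $Q=5q^*+10\ln R$. Let $j_1$ be the least integer with $4^{j_1}\ge1536\,\ell\omega$. Then $j_1\ge2$ and $2^{j_1}\le79\sqrt{\ell\omega}$.

Let $j_1\le j\le J$ and $A\in\mathcal S(v_j)$. By (2.2), $\nu\Delta(A)/\sigma^2\le2^{-j}\Omega\,k(A)$. Lemma 5 then gives

$$4|A|\,2^{-j}\le4Q\,2^{-j}+768\,\ell\,\Omega\,4^{-j}k(A)\le4Q\,2^{-j}+\tfrac12k(A).$$

Substituting in (3.3), we obtain

$$\sum_{A\in\mathcal S(v_j)}\exp\bigl(\tfrac12k(A)-4Q\,2^{-j}\bigr)\le JR\qquad(j_1\le j\le J). \tag{5.3}$$

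Put $j_2=\min\{J,\max\{j_1,\lceil\log_2Q\rceil\}\}$. Then $|\mathcal S(v_{j_2})|\le e^4JR$. If $j_2=J$, this follows from (3.3) and $4|A|2^{-J}\le1$. Otherwise it follows from (5.3) and $2^{j_2}\ge Q$. So at most $e^4JR$ steps start in $\mathcal S(v_{j_2})$.

Every other step starts with $v_{j+1}<v(A)\le v_j$ for some $j<j_2$. By Lemma 2, the number of these for a given $j$ is at most

$$8\,\Omega\,2^j\min\{q^*,\bar k(v_j)\}.$$

The total over $j<j_1$ is at most $8\Omega q^*2^{j_1}$. If $j_1\le j<j_2$, then $2^j<Q$, and (5.3) gives $\bar k(v_j)\le8Q2^{-j}+2\ln(JR)$. There are at most $J$ such $j$, and the corresponding powers $2^j$ sum to less than $2Q$. Altogether,

$$T\le e^4JR+632\,q^*\Omega\sqrt{\ell\omega}+32\,\Omega Q\,\bigl(2J+\ln(JR)\bigr).$$

We have $Q\le15q^*\ln R$ and $2J+\ln(JR)\le4J\ln R$. Also $(\ln R)^2\le R$ and $J\le3\ell$. Thus $T\le c\,q^*\omega^{3/2}\ell R$, and taking expectations completes the proof. ∎

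Normal densities do not satisfy (1.2), but they are dominated by functions that do.

**Corollary 1.** *Let the $b_i$ be independent normal variables with arbitrary means and standard deviation $\sigma_0$. Define $\Omega$ and $\Lambda$ using $\sigma=\sigma_0/\sqrt{2\ln2m}$. Then Theorems* 1 *and* 2 *hold with the bounds on expectations and failure probabilities doubled.*

**Proof.** Put $\kappa=\sqrt{2\ln2m}$. Beyond $\kappa$ standard deviations above the mean, replace the logarithm of each normal density by its tangent at that point. By concavity the resulting function dominates the density. It satisfies (1.2), and its integral is at most

$$1+e^{-\kappa^2/2}/(\kappa\sqrt{2\pi})\le1+1/2m.$$

Normalize these functions. The joint normal density is at most $(1+1/2m)^m<2$ times their product, to which Theorems 1 and 2 apply. ∎

## 6. A lower bound

We now show that the factors $n$ and $\Omega_0$ in (1.4) are both needed. Fix $d\ge1$ and put

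$$a_k=5\cdot2^{k-1}-2,\qquad\theta_k=2-k/d\qquad(k=1,\dots,d).$$

Consider the following problem in $x_1,\dots,x_d$, in which $x_{d+1}$ stands for the constant $-1$:

$$\begin{aligned}
\text{minimize}\quad&\sum_{k=1}^d\bigl(a_kx_k+\tfrac12x_k^2\bigr),\\
\text{subject to}\quad&7(x_k+1)\ge\eta_{k,0},\\
&\theta_k(x_k-\varepsilon x_{k+1})\ge\eta_{k,\varepsilon},\qquad\varepsilon=\pm1,\quad k=1,\dots,d.
\end{aligned} \tag{6.1}$$

We refer to the constraints as $(k,0)$ and $(k,\pm1)$, and say that these three have *level* $k$. Here $G=I$ and $\nu=49$. The problem is feasible for every $\eta$, since $x_d,x_{d-1},\dots$ can be chosen large in turn.

**Lemma 6.** *If $|\eta_{k,\varepsilon}|\le\bar\eta=1/9d^2$ for all $3d$ constraints, the dual method takes exactly $d+2^d-1$ steps on* (6.1).

**Proof.** Suppose first that the active set consists of fewer than $d$ constraints, all of type $(k,0)$. At each remaining level $x_k=-a_k$. Let $\bar a\ge3$ be the largest of these $a_k$. Some constraint of type $(k,0)$ is violated by at least $7(\bar a-1)-\bar\eta$. No constraint of type $(k,\pm1)$ is violated by more than $4\bar a+\bar\eta$, which is smaller. So a constraint of type $(k,0)$ is selected. Its normal is orthogonal to the active normals, and nothing is dropped. After $d$ steps all constraints $(k,0)$ are active.

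Call an active set *regular* if it contains exactly one constraint of each level. Its equations are triangular and determine a vertex $x$. With $\eta=0$ they determine a point $\hat x\in\{-1,1\}^d$, and $\|x-\hat x\|_\infty\le d\bar\eta$. Each slack at $x$ therefore differs from the unperturbed slack at $\hat x$ by at most $8d\bar\eta<1/d$.

The unperturbed constraints violated at $\hat x$ are the $(k,\hat x_{k+1})$ with $\hat x_k=-1$, where $\hat x_{d+1}=-1$. Their violations $2\theta_k$ are at least $2$ and decrease by $2/d$ from each level to the next. If $\hat x\ne(1,\dots,1)$, the method therefore selects $p=(k,\hat x_{k+1})$ for the least $k$ with $\hat x_k=-1$.

We next determine what is dropped. Multiply each multiplier by the weight, $7$ or $\theta_j$, of its constraint. Let $\mu_j$ be the sum of these products at level $j$, and let $\mu_0=0$. Throughout a step, the $j$th component of the stationarity equation gives

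$$|\mu_j-x_j-a_j|\le\mu_{j-1}. \tag{6.2}$$

While $\|x\|_\infty\le2$, induction yields $\mu_j\le5(2^j-1)$, and hence

$$\mu_j\ge(5\cdot2^{j-1}-4)-5(2^{j-1}-1)=1.$$

Thus the multiplier of the single active constraint at a level other than $k$ cannot vanish.

Since $x$ is a vertex, the step begins with a move in which $z=0$. The problem is feasible, so a constraint is dropped, and it must be the old one of level $k$. The remaining constraints together with $p$ form a regular set, and $x$ moves along the segment to its vertex. Both ends of the segment satisfy $\|x\|_\infty\le2$, so nothing more is dropped.

At the new vertex $\hat x_k=1$, and the coordinates above $k$ are unchanged. The coordinates below $k$ were all $1$, so their active constraints are of type $(j,\pm1)$. They therefore all change sign with $\hat x_k$. Reading $-1$ and $1$ as the binary digits $0$ and $1$, with $\hat x_1$ least significant, we see that the step adds one to $\hat x$. After $2^d-1$ such steps $\hat x=(1,\dots,1)$. There every inactive constraint has unperturbed slack at least $2$, and the method stops. ∎

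**Theorem 3.** *Let $n$ be a multiple of $d$ with $\ln12n\le2^d$, and put $\Omega_0=2300\,d^2\,2^d\ln6d$. There is a QPP with $n$ variables, $3n$ constraints, $G=I$ and independent exponentially perturbed right-hand sides which is always feasible and for which, with probability at least $\frac14$,*

$$\Omega\le\Omega_0\quad\text{and}\quad T\ge\frac{n\,2^d}{2d}\ge\frac{c\,n\,\Omega_0}{(\ln\Omega_0)^4}.$$

**Proof.** Take $n/d$ copies of (6.1) on disjoint sets of variables. Let each right-hand side be $\eta_i=\sigma\xi_i$, where the $\xi_i$ are independent standard exponential variables and $\sigma=1/(9d^2\ln6d)$. Then (1.2) holds.

A step in one copy does not affect the others, and a most violated constraint is also most violated within its own copy. So $T$ is the sum of the numbers of steps for the separate copies. Each copy independently satisfies the hypothesis of Lemma 6 with probability at least $1-3d\,e^{-\ln6d}=\frac12$. With probability at least $\frac12$, at least half of the copies do so, and then $T\ge n2^d/2d$.

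It remains to bound the multipliers in all the copies. Let $\beta=\max_i\eta_i$ and consider one copy. Since $\eta\ge0$, every feasible point has $x_k\ge|x_{k+1}|$, and so $x_k\ge1$. The point $\tilde x_k=1+(d+1-k)\beta$ is feasible.

The componentwise minimum of $\tilde x$ and $x^*$ is also feasible. Indeed, lower bounds on single variables and on differences are preserved by taking minima. A lower bound on $x_k+x_{k+1}$ holds as soon as either coordinate is taken from $\tilde x$. As $f$ increases in each coordinate on $x\ge1$, it follows that $x^*\le\tilde x$.

By (6.2), every optimal multiplier is therefore at most $5\cdot2^d+d^2\beta$. Hence

$$\Omega\le49\,d^2\bigl(45\cdot2^d\ln6d+\max_i\xi_i\bigr).$$

With probability at least $\frac34$ we have $\max_i\xi_i\le\ln12n\le2^d$, and then $\Omega\le\Omega_0$. Both events occur together with probability at least $\frac14$. The last inequality of the theorem holds because $d$ and $\ln6d$ are $O(\ln\Omega_0)$. ∎

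## 7. Relationship to other analyses

Lemma 1 is an estimate of the kind used for conditional gradient methods, and for Wolfe's method in [6, 17]. With $U$ replaced by $\|u^*\|_1$, Lemma 2 gives the familiar bound of $O(1+\nu\|u^*\|_1/v)$ steps for reaching violation $v$.

One way to deduce exact termination is to show that, after a perturbation, any sufficiently accurate solution is optimal. Arguments of this type appear in Beier and Vöcking [4] for discrete problems, and Blum and Dunagan [5] bound a related margin for the perceptron algorithm. Here the required accuracy is about $\sigma/n$, which would give a bound of order $n^2\Omega$. The additional ingredient is Lemma 4, which controls all S-pairs at each accuracy between $\sigma/n$ and $\sigma$.

Fujishige, Kitahara and Végh [12] prove exact termination of the Lawson–Hanson method, for an $m\times n$ matrix $E$, in $O(n^2m^2\kappa^2\|E\|^2\log(n+\kappa))$ iterations, where $\kappa$ is a circuit imbalance. Their bound needs no randomness but depends on every circuit of the matrix. The linear rate in [17] similarly depends on the pyramidal width, which Rademacher and Shu [19] showed can be exponentially small even for Gaussian data. Our bounds involve only $\nu$, $\sigma$, the dimensions and the optimal multipliers.

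For linear programming, Bach and Huiberts [3] obtain $O(\sigma^{-1/2}n^{11/4}\log^{7/4}m)$ pivots when the whole constraint system is perturbed. The model closest to ours is that of Bach, Black, Huiberts and Kafer [2], who keep the matrix fixed, add exponential noise to the bounds, and allow scale parameters in their estimates. Both papers analyze the shadow vertex rule. Their results and ours are not comparable, since $\nu$ tends to infinity as $G$ tends to zero. We know of no earlier nearly linear smoothed bound for the most violated constraint rule.

Several of our tools have precedents. Kalai and Vempala [14] translate exponential noise at a bounded cost in density. Friedlander [11] translates each optimality cone of a 0/1 polytope by its own vector and sums the Gaussian measures, which is close in form to Lemma 3. Counting bases by the number of constraints they violate goes back to Clarkson and Shor [8]. The sets $\mathcal N_r$ are a perceptron covering of the kind used by Zhang [23].

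The constraints $(k,\pm1)$ in (6.1) are essentially the dual of Kitahara and Mizuno's version [15] of the Klee–Minty problem [16]. Disser and Mosis [10] transfer simplex paths to Wolfe's method in general, using a very large penalty. What Theorem 3 adds is a path that survives perturbation and whose length is nearly proportional to $n\Omega$.

## 8. Observations

The benchmark $q^*$ in Theorem 2 is exactly the length of a shortest run of the dual method. The following fact is elementary and may well be known.

**Proposition 1.** *If the optimal S-pair has positive multipliers, some choice of violated constraints reaches it from $(x^0,\emptyset)$ in $q^*$ steps, with no drops.*

**Proof.** Let $A\ne\emptyset$ be an S-pair with $u>0$, and put $P=(N^{\mathrm T}G^{-1}N)^{-1}$. Choose $p\in A$ to minimize $u_p/\sqrt{P_{pp}}$. The multipliers for $A\setminus\{p\}$ are $u_i-u_pP_{ip}/P_{pp}$. They are positive because $|P_{ip}|<\sqrt{P_{ii}P_{pp}}$ for $i\ne p$. At this smaller S-pair $s_p=-u_p/P_{pp}<0$. When $p$ is added, the other multipliers move linearly between positive values, so none is dropped. Induction on $|A|$ completes the proof. ∎

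The upper bounds use only the fact that the iterates are S-pairs satisfying Lemma 1(a). They therefore hold from any starting S-pair, even one chosen with knowledge of $b$. They hold for the method of Van de Panne and Whinston [21] with the same rule, since it follows the same path [13, Section 7]. They also hold for Step 1(c′) of [13], which solves the subproblem on $A\cup\{p\}$ completely and so gains at least as much. If the selected constraint has only a fraction $\theta$ of the largest violation, the bounds grow by at most $\theta^{-2}$.

The multipliers can often be bounded in advance. For bounds on the variables, the nonzero multipliers are absolute values of components of $g(x^*)$. In general, if all slacks at some point $\hat x$ are at least $\gamma>0$, convexity gives $\gamma\|u^*\|_1\le f(\hat x)-f(x^0)$, and so

$$\Lambda\le\nu\,\bigl(f(\hat x)-f(x^0)\bigr)/\gamma\sigma.$$

Theorems 1 and 2 say nothing about infeasible problems. Suppose, however, that the method is also stopped once $f$ exceeds $f(x^0)+F$, as in branch and bound. Every step that starts outside $\mathcal S(\sigma/4n)$ gains at least $\sigma^2/32\nu n^2$. The expected number of steps is then at most $2+32\nu n^2F/\sigma^2$, with no assumption on feasibility or on the multipliers.

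Our bounds grow with the number of active constraints and with the size of the multipliers, as did the counts reported in [13]. This agreement is only qualitative. The test problems there were built around a prescribed solution and do not satisfy our independence assumption.

Two gaps remain. We do not know whether the factor $\ln n$ in (1.4) is necessary. Theorem 3 shows that the exponent $\frac32$ in (1.5) cannot be lowered below $1$, and we do not know its best value.

## Appendix: An example

Take $d=2$ and $\eta=0$ in (6.1), so that $f=3x_1+8x_2+\frac12(x_1^2+x_2^2)$, $\theta_1=\frac32$ and $\theta_2=1$. Table A.1 lists the five steps of Lemma 6. The last four points show the binary count.

**Table A.1**

| Step | $x$ at start | $f$ | $(\mu_1,\mu_2)$ | Added | Violation | Dropped |
|---|---|---|---|---|---|---|
| 1 | $(-3,-8)$ | $-36.5$ | $(0,0)$ | $(2,0)$ | 49 | none |
| 2 | $(-3,-1)$ | $-12$ | $(0,7)$ | $(1,0)$ | 14 | none |
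| 3 | $(-1,-1)$ | $-10$ | $(2,7)$ | $(1,-1)$ | 3 | $(1,0)$ |
| 4 | $(1,-1)$ | $-4$ | $(4,3)$ | $(2,-1)$ | 2 | $(2,0)$ |
| 5 | $(-1,1)$ | $6$ | $(2,7)$ | $(1,+1)$ | 3 | $(1,-1)$ |
| stop | $(1,1)$ | $12$ | $(4,13)$ | | | |
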